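# Converting Factor Graphs to Bayesian Networks with Few Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a factor graph of bounded connectivity is close, in KL-divergence per variable, to a Bayesian network with few parents per variable. We show that this always holds for positive binary models with attractive interactions, on any graph, at any temperature and with any external fields. The number of parents does not depend on the size of the model, and the network can be computed in linear time. The same algorithm approximates the log-partition function to within $\epsilon n$ for every $\epsilon>0$, in a class where approximating the partition function itself is #BIS-hard. With interactions of both signs the answer changes as soon as Dobrushin's condition fails. We construct bounded-degree Ising models, of any width above one, for which every accurate Bayesian network has a variable with linearly many parents.

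## 1 Introduction

A Bayesian network is normalized and easy to sample, while a factor graph is in general neither. Abbeel, Koller and Ng (2005) learn factor graphs of bounded connectivity without running inference, and they caution that their output may have no compact Bayesian network. They also argue that large models should be compared by KL-divergence per variable. Together these remarks raise a question: *in normalized KL-divergence, which factor graphs in their class are compact Bayesian networks after all?*

Two cases are easy. A grid can be cut into small pieces by removing few variables, and under weak interactions distant variables can be ignored. Neither argument applies to strong interactions on an expander. There, many distant variables can jointly carry information that no small set of them reveals.

Our main result (Theorem 8) covers all attractive factor graphs. For every $\epsilon>0$, constantly many parents give normalized error $\epsilon$ in both directions of the KL-divergence. We assume nothing about decay of correlations, and the model may sit at a phase transition. The proof writes the log-partition function as the maximum of a concave function over sequential sampling rules. Gradient ascent comes within $\epsilon n$ of the maximum in a constant number of steps, and each step looks only one Markov blanket further. As consequences, we obtain a linear-time approximation of the log-partition function (Corollary 4) and an algorithm that learns a normalized model from constantly many samples (Theorem 9).

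Our second result (Theorem 12) shows that attractiveness cannot be dropped. Some pairwise models just outside the weak-interaction regime need $\Omega(n)$ parents, and hence tables of exponential size, even for a small constant normalized error. This bound is unconditional and holds for every ordering of the variables.

The constants in our algorithms are very large, and the results are of a theoretical nature.

## 2 Preliminaries

### 2.1 Attractive Factor Graphs

Let $P(x)=e^{F(x)}/Z$ on $\{0,1\}^n$, where $F$ is the sum of the logarithms of the factors. Two variables are adjacent in the *Markov graph* if they share a factor. Distances refer to this graph, and $b\ge1$ bounds its degree. The difference
$$\partial_vF(x)=F(x_{-v},1)-F(x_{-v},0)$$
depends only on the neighbors of $v$.

As in Abbeel et al. (2005), $\gamma>0$ is a lower bound on every $P(x_v\mid x_{-v})$, and $D_n=\frac1nD$ is the normalized KL-divergence. We put $\Lambda=\log(1/\gamma)$ and $\lambda=\Lambda+2$. Then $|\partial_vF|\le\Lambda$ and $P(x)\ge\gamma^n$. Logarithms are natural, and $h$ is the binary entropy function. Bayesian networks have no hidden variables. Running times count arithmetic operations.

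**Definition 1** (Attractive distribution). *$P$ is* attractive *if $F$ is supermodular, that is, $F(x\vee x')+F(x\wedge x')\ge F(x)+F(x')$ for all $x,x'$.*

Ferromagnetic Ising models with fields of arbitrary signs are attractive. Conditioning on some of the variables preserves attractiveness and the bounds $b$ and $\gamma$. We use two classical facts about attractive distributions.

First, any two variables have nonnegative covariance (Fortuin, Kasteleyn & Ginibre, 1971).

Second, the extension
$$\hat F(y)=\int_0^1F(\mathbf 1\{y\ge\theta\})\,d\theta,\qquad y\in[0,1]^n,$$
is concave and has the following supergradient $g(y)$ (Lovász, 1983). Sort the variables by decreasing $y_v$, breaking ties by index. Then $g_v(y)$ is $\partial_vF$ evaluated at the indicator of the variables that precede $v$. In particular $|g_v(y)|\le\Lambda$, and $g_v(y)$ depends on $y$ only at $v$ and its neighbors.

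### 2.2 Schedules

**Definition 2** (Schedule). *A* schedule *$\tau$ assigns an integer round $\tau_v$ to each variable. We order the variables by round, breaking ties by index, and write $I(v)=\{u:\tau_u<\tau_v\}$.*

For $X\sim P$, let $p_v$ be the conditional probability that $X_v=1$ given all predecessors of $v$. Let $\bar p_v=P(X_v=1\mid X_{I(v)})$, and define
$$\Delta(\tau)=\sum_v\mathbb E|p_v-\bar p_v|.$$
The *serial* schedule $\tau_v=v$ has $\Delta=0$. A standard argument shows that a few random rounds are almost as good.

**Lemma 1.** *If the $\tau_v$ are independent and uniform on $\{1,\dots,T\}$, then $\mathbb E\Delta(\tau)\le n/(2\sqrt T)$.*

*Proof.* Fix $v$ and the rounds of the other variables. The martingale $m_t=\mathbb E[X_v\mid X_u:u\ne v,\ \tau_u\le t]$ satisfies $\sum_{t=1}^T\mathbb E(m_t-m_{t-1})^2\le1/4$. If $\tau_v=t$, then $\bar p_v=m_{t-1}$, and $p_v$ conditions on a set lying between those of $m_{t-1}$ and $m_t$. Hence $\mathbb E(p_v-\bar p_v)^2\le\mathbb E(m_t-m_{t-1})^2$. Average over $t$ and apply Cauchy–Schwarz. □

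## 3 Attractive Interactions

### 3.1 Sampling Policies

Fix a schedule and an integer $R\ge2$. Let the $U_v$ be independent and uniform on $\{1,\dots,R\}$, and put
$$\xi_v=R\,\big[h(U_v/R)-h((U_v-1)/R)\big].$$
This is the average of $h'(u)=\log\frac{1-u}u$ over a random cell of length $1/R$. By Jensen's inequality, $\mathbb E\xi_v^2\le\int_0^1(h')^2=\pi^2/3<4$.

**Definition 3** (Policy). *A* policy *is a random vector $y\in[0,1]^n$ in which each $y_v$ is a function of $(U_v,U_{I(v)})$. Its* value *is*
$$V(y)=\mathbb E\big[\hat F(y)+\langle\xi,y\rangle\big].$$

Thresholding a policy gives a binary policy, and
$$V(y)=\int_0^1V(\mathbf 1\{y\ge\theta\})\,d\theta.\tag{1}$$

The next lemma does not use attractiveness.

**Lemma 2.** *(a) If $Y$ is a binary policy and $r_v=\Pr(Y_v=1\mid U_{I(v)})$, then*
$$V(Y)\le\mathbb EF(Y)+\sum_v\mathbb Eh(r_v)\le\log Z.$$
*By Eqn. (1), every policy therefore has value at most $\log Z$.*

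*(b) Some binary policy has value at least $\log Z-\Lambda\Delta(\tau)-n/R$.*

*Proof.* (a) The quantity $\mathbb E[\xi_vY_v\mid U_{I(v)}]$ is a sum of $Rr_v$ of the increments $h(j/R)-h((j-1)/R)$. These decrease in $j$, so the sum is at most $h(r_v)$.

The predecessors of $Y_v$ are functions of the predecessors of $U_v$. Given the latter, $Y_v$ is Bernoulli with parameter $r_v$. The chain rule thus gives $H(Y)\ge\sum_v\mathbb Eh(r_v)$. Finally, $\log Z-\mathbb EF(Y)-H(Y)$ is the KL-divergence from the law of $Y$ to $P$, which is nonnegative.

(b) Let the $W_v$ be independent and uniform on $(0,1)$, so that $\tilde U_v=(U_v-W_v)/R$ is uniform on $(0,1)$. Generate $X\sim P$ in order by $X_v=\mathbf 1\{\tilde U_v\le p_v\}$. Put $Y_v=\mathbf 1\{\tilde U_v\le\bar p_v\}$, with $\bar p_v$ evaluated at $X_{I(v)}$. Since $I(v)$ is an initial segment of the order, $Y$ is a policy for each fixed $W$.

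The expected Hamming distance between $X$ and $Y$ is $\Delta(\tau)$, so $\mathbb EF(Y)\ge\mathbb EF(X)-\Lambda\Delta(\tau)$.

Next, $\mathbb E\xi_vY_v=\mathbb Eh_R(\bar p_v)$, where $h_R$ interpolates $h$ linearly between multiples of $1/R$. The interpolation error of $-x\log x$ is largest on the first cell, where its maximum is $1/(eR)$. Hence $h_R\ge h-1/R$. By concavity of $h$,
$$\mathbb E\xi_vY_v\ge\mathbb Eh(\bar p_v)-1/R\ge\mathbb Eh(p_v)-1/R.$$
Since $\mathbb EF(X)+\sum_v\mathbb Eh(p_v)=\log Z$, the claimed bound holds on average over $W$, and so for some $W$. □

### 3.2 Policy Optimization Algorithm

Policies form a convex set of exponential dimension, and for attractive $P$ the value is concave on it. The Local-Policy algorithm takes as input an attractive factor graph, a schedule and $R$. It does the following:

- Set $y^0_v=1/2$ for all $v$, and $\eta=1/(2\lambda\sqrt R)$.
- For $k=0,\dots,R-1$, compute
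$$G^k_v=\xi_v+\mathbb E\big[g_v(y^k)\mid U_v,U_{I(v)}\big],$$
and let $y^{k+1}_v$ be $y_v^k+\eta G^k_v$ clipped to $[0,1]$.
- Return $\bar y=\frac1R\sum_{k=0}^{R-1}y^k$.

**Theorem 3** (Policy optimization: accuracy and locality). *The output is a policy with*
$$V(\bar y)\ge\log Z-\Lambda\Delta(\tau)-\lambda n/\sqrt R.$$
*Each $\bar y_v$ depends on $U_u$, $\tau_u$ and $\partial_uF$ only for $u$ within distance $R-1$ of $v$. For fixed $b$ and $R$, the running time is $O(n)$.*

*Proof.* Every iterate is a policy. Let $Y$ be the policy of Lemma 2(b). Concavity gives
$$V(Y)-V(y^k)\le\mathbb E\langle g(y^k)+\xi,\,Y-y^k\rangle=\mathbb E\langle G^k,\,Y-y^k\rangle.$$
The equality holds because $Y_v-y_v^k$ is a function of $(U_v,U_{I(v)})$. Clipping does not increase the distance to $Y$, and $\mathbb E\|G^k\|^2\le\lambda^2n$. Therefore
$$\mathbb E\|y^{k+1}-Y\|^2\le\mathbb E\|y^k-Y\|^2-2\eta\,\big(V(Y)-V(y^k)\big)+\eta^2\lambda^2n.$$
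Sum over $k$, and use $\|y^0-Y\|^2=n/4$ and concavity once more:
$$V(Y)-V(\bar y)\le\frac n{8\eta R}+\frac{\eta\lambda^2n}2=\frac{\lambda n}{2\sqrt R}.$$
Since $1/R\le\lambda/(2\sqrt R)$, the first claim follows.

The function $g_v$ reads only $v$ and its neighbors. As the $U_u$ are independent, a conditional expectation averages out some arguments and introduces no new ones. By induction, $y^k_v$ depends only on the ball of radius $k$ around $v$. It can thus be stored and updated as a table of constant size. □

**Corollary 4** (Log-partition function). *Fix $b$, $\gamma$ and $\epsilon>0$. For attractive factor graphs, $\log Z$ can be computed to within $\epsilon n$ deterministically in time $O(n)$.*

*Proof.* Use the serial schedule with $R\ge\lambda^2/\epsilon^2$, and return $V(\bar y)$. The extension $\hat F$ is the sum of the extensions of the log-factors, so $V(\bar y)$ is a sum of $O(n)$ local expectations. □

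For example, let $Z_0$ count the independent sets of a bipartite graph of bounded degree. Give each vertex set the weight $w^{e}$, where $e$ is the number of edges it contains and $0<w<1$. This model is attractive once the variables on one side are complemented. Splitting a set into its isolated vertices and the rest shows that $Z_0\le Z\le Z_0(1+\sqrt w)^n$. Since $Z_0\ge2^{n/2}$, we obtain a linear-time approximation scheme for $\log Z_0$.

### 3.3 From Policies to Bayesian Networks

A policy reads the hidden noise $U$, whereas a Bayesian network may read only earlier variables. We close this gap separately for the two directions of the KL-divergence. The first direction rests on the fact that conditional marginals given a random set of variables can be computed locally.

Given a set $S$ and values $x_S$, run Local-Policy with the serial schedule on $P(\cdot\mid x_S)$. For $v\notin S$, define $q_v(S,x_S)=\mathbb E_U\,\bar y_v$. By Theorem 3, this depends only on the part of $(S,x_S)$ within distance $R$ of $v$.

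**Lemma 5.** *Let $P$ be attractive and $X\sim P$. Let $S$ contain each variable independently with probability $\pi>0$, independently of $X$. Then*
$$\mathbb E\sum_{v\notin S}\big|q_v(S,X_S)-P(X_v=1\mid X_S)\big|\le\frac{n\sqrt\lambda}{\pi R^{1/4}}.$$

*Proof.* Put $\epsilon_0=\lambda/\sqrt R$ and fix $(S,x_S)$. All vectors below are indexed by $v\notin S$. Let $m$ be the vector of conditional means, and let $\psi(a)=\log\mathbb E[e^{\langle a,X\rangle}\mid x_S]$.

Adding $\langle a,x\rangle$ to the log-weight of the conditional model raises its log-partition function by $\psi(a)$. It raises the value of $\bar y$ by $\langle a,q\rangle$. Lemma 2(a) and Theorem 3 therefore give
$$\langle a,q\rangle\le\psi(a)+\epsilon_0n.$$
Jensen's inequality gives $-\langle a,m\rangle\le\psi(-a)$.

The mixed second derivatives of $\psi$ are covariances under attractive distributions, so $\psi$ is supermodular. For $t>0$, choose $a_v=\pm t$ according to the sign of $q_v-m_v$. Then
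$$t\|q-m\|_1\le\psi(a)+\psi(-a)+\epsilon_0n\le\psi(t\mathbf 1)+\psi(-t\mathbf 1)+\epsilon_0n.\tag{2}$$

Now let $M=\sum_{v=1}^nX_v\,(1-\mathbf 1\{v\in S\}/\pi)$. It differs from $\sum_{v\notin S}X_v$ by a function of $(S,X_S)$, so
$$\psi(t\mathbf 1)+\psi(-t\mathbf 1)=\log\mathbb E[e^{tM}\mid S,x_S]+\log\mathbb E[e^{-tM}\mid S,x_S].$$
Given $X$, the terms of $M$ are independent and centered, each with range at most $1/\pi$. Hoeffding's lemma gives $\mathbb Ee^{\pm tM}\le e^{nt^2/(8\pi^2)}$. Averaging Eqn. (2) and applying Jensen's inequality,
$$\mathbb E\|q-m\|_1\le\frac{nt}{4\pi^2}+\frac{\epsilon_0n}t.$$
Take $t=2\pi\sqrt{\epsilon_0}$. □

Eqn. (2) is the key step. It bounds the errors of all the marginals by the fluctuations of a single sum, which a random subset of the variables estimates well.

In the next two propositions $P$ is attractive, $T\ge2$, $R=T^3$, and $\tau$ is the random schedule of Lemma 1. Let $\mathcal G_\tau$ be the DAG in which the parents of $v$ are the members of $I(v)$ within distance $T^4$ of $v$. This DAG does not depend on the entries of the factors.

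**Proposition 6.** *In time $O(n)$ one can compute a Bayesian network $Q^{\to}$ on $\mathcal G_\tau$, with table entries in $[\gamma,1-\gamma]$, such that*
$$\mathbb ED_n(P\|Q^\to)=O(\lambda^{3/2}/\sqrt T).$$

*Proof.* Let $S_t=\{u:\tau_u<t\}$. A variable in round $t\ge2$ receives the table $\tilde q_v$ obtained by clipping $q_v(S_t,\cdot)$ to $[\gamma,1-\gamma]$. Clipping cannot increase the distance to $\bar p_v$. In round 1 we use $\tilde q_v=1/2$.

The set $S_t$ has density $(t-1)/T$. Given $S_t$, each remaining variable lies in round $t$ with probability $1/(T-t+1)$. Lemma 5 yields
$$\mathbb E\sum_v|\tilde q_v-\bar p_v|\le\frac nT+\frac{n\sqrt\lambda}{T^{3/4}}\sum_{t=2}^T\frac T{(t-1)(T-t+1)}=O\Big(\frac{n\sqrt\lambda}{\sqrt T}\Big),$$
because the sum is $O(\log T)$. By Lemma 1, the same bound holds with $p_v$ in place of $\bar p_v$.

For $p,q\in[\gamma,1-\gamma]$, the two KL-divergences between the corresponding Bernoulli distributions add up to
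$$(p-q)\Big(\log\frac p{1-p}-\log\frac q{1-q}\Big)\le2\Lambda|p-q|.\tag{3}$$
The chain rule for KL-divergence completes the proof. □

**Proposition 7.** *In time $O(n)$ one can compute a random Bayesian network $Q^{\leftarrow}$ on $\mathcal G_\tau$, with table entries in $[1/R,1-1/R]$, such that*
$$\mathbb ED_n(Q^\leftarrow\|P)=O(\lambda/\sqrt T).$$

*Proof.* Run Local-Policy with schedule $\tau$, and threshold its output at a uniform $\theta\in(0,1)$. Overwrite coordinate $v$ by 1 when $U_v=1$, and by 0 when $U_v=R$. Call the resulting policy $Y$. Overwriting cannot decrease $\langle\xi,Y\rangle$, and it decreases $\mathbb EF(Y)$ by at most $2\Lambda n/R$. By Eqn. (1), Lemma 1 and Theorem 3,
$$\mathbb E_{\tau,\theta}V(Y)\ge\log Z-O(\lambda n/\sqrt T).\tag{4}$$

We now reconstruct the noise from the variables. Draw independent $W_v$ uniform on $(0,1)$, and fix them as part of the network. Define $X_v$ and $\hat U_v$ in order, as follows:

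- For $i\in\{0,1\}$, let $A_i=\{j:Y_v(j,\hat U_{I(v)})=i\}$. Both sets are nonempty.
- Set $X_v=1$ with probability $r_v=|A_1|/R$.
- Let $\hat U_v$ be the $\lceil W_v|A_{X_v}|\rceil$-th element of $A_{X_v}$.

For fixed $W$, the value $\hat U_v$ is determined by $X_v$ and by the $\hat U_u$ of earlier rounds within distance $R$. There are $T$ rounds. Hence $r_v$ is a function of the $X_u$ of earlier rounds within distance $RT=T^4$. The law $Q^\leftarrow$ of $X$ is therefore a Bayesian network on $\mathcal G_\tau$, and its entropy is $\sum_v\mathbb E[h(r_v)\mid W]$.

When $W$ is averaged out, each $\hat U_v$ is uniform given its predecessors. So $\hat U$ has the law of $U$, and $X=Y(\hat U)$. By Lemma 2(a),
$$\mathbb E_WD(Q^\leftarrow\|P)=\log Z-\mathbb EF(Y)-\sum_v\mathbb Eh(r_v)\le\log Z-V(Y).$$
Now apply Eqn. (4). □

The two networks can be merged by using a few variables as a switch. This gives a guarantee in the symmetrized divergence used by Abbeel et al. (2005).

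**Theorem 8** (Attractive factor graphs: constantly many parents). *Let $\epsilon\in(0,1)$ be given. There is a number $K=(b+1)^{\mathrm{poly}(\lambda/\epsilon)}$, independent of $n$, with the following property. For every attractive $P$, a randomized algorithm returns a Bayesian network $Q$ with at most $K$ parents per variable such that*
$$\mathbb E\big[D_n(P\|Q)+D_n(Q\|P)\big]\le\epsilon.$$
*For fixed $b,\gamma,\epsilon$, its running time is $O(n)$.*

*Proof.* Choose $T=O(\lambda^3/\epsilon^2)$ so that both propositions give error at most $\epsilon/4$. Let $\ell$ be the least integer with $(1-\gamma)^\ell\log R\le\epsilon/8$, and put $\epsilon_1=\epsilon/(8\Lambda)$.

Select $\ell$ variables, place them first, and make them parents of all later variables. Under $Q$ they are set to all ones with probability $1-\epsilon_1$, and are drawn uniformly otherwise. Given their value $x$, the other variables follow the network $Q^\leftarrow$ for $P(\cdot\mid x)$ if $x$ is all ones. Otherwise they follow the network $Q^\to$ for $P(\cdot\mid x)$. All these networks use the same schedule.

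We always have $D(Q^\to\|P(\cdot\mid x))\le\Lambda n$ and $D(P(\cdot\mid x)\|Q^\leftarrow)\le n\log R$. Under $P$, the all-ones value has probability at most $(1-\gamma)^\ell$. The chain rule gives
$$\mathbb ED(Q\|P)\le\ell\Lambda+\frac{\epsilon n}4+\frac{\epsilon n}8,\qquad\mathbb ED(P\|Q)\le\log\frac{2^\ell}{\epsilon_1}+\frac{\epsilon n}4+\frac{\epsilon n}8.$$
The sum is at most $\epsilon n$ once $n\ge n_0=\frac4\epsilon\big(\ell\Lambda+\log(2^\ell/\epsilon_1)\big)$. For $n<n_0$, represent $P$ exactly on a complete DAG. In both cases there are at most $n_0+\ell+(b+1)^{T^4}$ parents, which is of the stated form. □

### 3.4 Sample Complexity

Proposition 6 shows that a good network exists on a DAG that can be chosen without knowing the parameters. Its tables can therefore be fitted by counting.

**Theorem 9** (Learning a normalized model: sample complexity). *Fix $b$, $\gamma$ and $\epsilon>0$. From $m$ IID samples of an attractive $P$, one can learn in polynomial time a Bayesian network $\tilde P$ of bounded in-degree with $\mathbb ED_n(P\|\tilde P)\le\epsilon$. If the Markov graph is known, a number $m$ independent of $n$ suffices. Otherwise $m=O(\log n)$ suffices.*

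*Proof.* Choose $T$ so that Proposition 6 gives error $\epsilon/2$, draw $\tau$, and let $K=(b+1)^{T^4}$. For each $v$, minimize the empirical log-loss over tables with entries in $[\gamma,1-\gamma]$. If the graph is known, use the parents in $\mathcal G_\tau$. Otherwise, also minimize over all sets of at most $K$ parents in $I(v)$.

Let $e_v$ be the largest $\ell_1$ error of the empirical marginal on $v$ and a candidate parent set. Losses lie in $[0,\Lambda]$, so
$$D(P\|\tilde P)\le D(P\|Q^\to)+2\Lambda\sum_ve_v.$$
With one candidate, $\mathbb Ee_v\le\sqrt{2^{K+1}/m}$. With at most $n^K$ candidates, Hoeffding's inequality and a union bound give $\mathbb Ee_v=O\big(2^K\sqrt{K\log(2n)/m}\big)$. □

The dependence on $n$ matches the normalized bounds of Abbeel et al. (2005). The learned model, however, has no partition function to compute.

## 4 Interactions of Both Signs

We now consider Ising models
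$$P(\sigma)\propto\exp\Big(\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_v\theta_v\sigma_v\Big),\qquad\sigma\in\{-1,1\}^n.$$
The *width* is $w=\max_v\big(|\theta_v|+\sum_u|J_{uv}|\big)$, and one can take $\gamma=1/(1+e^{2w})$.

If $w<1$, Dobrushin's (1970) comparison theorem shows that changing conditioned values beyond distance $r$ changes a conditional marginal by $O(w^r)$. By Eqn. (3), the predecessors in a ball of constant radius then suffice as parents, in any order. We show that for every $w>1$ the number of parents needed can be linear.

### 4.1 A System of Parity Checks

A *check* is a set of seven of the bits $z_1,\dots,z_N$, and it is satisfied when their sum is even. Sums of checks are taken in $\mathbb F_2^N$. We need a system that has few solutions, although no small set of bits reveals this.

**Lemma 10.** *There is an absolute constant $a\in(0,1)$ with the following property. For $\rho\in(0,1/2)$, put $\alpha=a/\log^2(e/\rho)$. There are $d$ and $\delta>0$ such that, for all large $N$, some family of at most $N$ checks satisfies:*

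1. *Every bit lies in at most $d$ checks.*
2. *The solution space has dimension at most $4\rho N$.*
3. *Any $f$ checks with $1\le f\le\alpha N$ cover more than $5.5f$ bits.*
4. *Any subfamily whose sum has weight at most $\delta N$ has at most $\alpha N/2$ members.*

*Proof.* Draw $CN$ independent uniform checks, where $C=\lceil6\log(e/\rho)\rceil$. A vector of weight $xN\ge\rho N$ violates a random check with probability $\frac12(1-(1-2x)^7)+O(1/N)\ge x/3$. The expected number of solutions of this weight is at most $\exp\big(xN(\log(e/x)-C/3)\big)$. So with probability $1-o(1)$, all solutions have weight below $\rho N$. A subspace contains a vector whose weight is at least its dimension, so the dimension is then below $\rho N$.

If $f$ checks cover at most $5.5f$ bits, at least $1.5f$ of their $7f$ entries repeat an earlier entry. The probability that property 3 fails is therefore at most
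$$\sum_{1\le f\le\alpha N}\Big(\frac{eCN}f\Big)^f2^{7f}\Big(\frac{14f}N\Big)^{1.5f}=\sum_{1\le f\le\alpha N}\Big(O(C)\sqrt{f/N}\Big)^f.$$
This is $o(1)$ when $a$ is small enough.

For large $d$, the expected number of checks that contain a bit of degree above $d$ is at most $\rho N/2$. Fix an outcome with the two properties above and at most $\rho N$ such checks, and delete those checks. Pass to a linearly independent subfamily with the same span. Then delete each remaining check independently with probability $\rho$. With probability $1-o(1)$, this last step removes at most $2\rho N$ checks, which gives property 2.

At most $e^{h(\delta)N}$ vectors have weight at most $\delta N$, for $\delta<1/2$. Each is the sum of at most one subset of the independent family. A subset with more than $\alpha N/2$ members survives with probability at most $e^{-\rho\alpha N/2}$. Choosing $h(\delta)<\rho\alpha/2$ gives property 4 with probability $1-o(1)$. □

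### 4.2 The Ising Model

Give each check $c$ two auxiliary bits $a_c,a'_c$ and the penalty
$$E_c=\Big(\sum_{i\in c}z_i-2a_c-4a_c'\Big)^2.$$
The penalty is zero when $c$ is satisfied and the auxiliary bits are the binary digits of half its sum. Otherwise it is at least one. We identify bits with signs and write $E_c$ as a multilinear polynomial of degree two in nine signs. The $z_i$ are called *primary* bits.

Fix $\beta\in(1,w)$, and let $m_*>0$ solve $m_*=\tanh(\beta m_*)$. Replace each bit $i$, primary or auxiliary, by a block $\sigma^{(i)}$ of $B$ spins, where $B$ is a large odd constant. Let $M_i$ be the sum of the block, $s_i$ the sign of $M_i$, and $\mu_i=M_i/(m_*B)$. From now on $z$ denotes the bits given by the signs of the primary blocks. Let $\nu\propto\exp(\beta M^2/2B)$ be the Curie–Weiss distribution on one block. With $\kappa=B^{1/8}$, define
$$P(\sigma)\propto\prod_i\nu(\sigma^{(i)})\prod_ce^{-\kappa E_c(\mu)}.\tag{5}$$

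Implied constants in this subsection depend only on $\beta$ and $d$. Eqn. (5) is an Ising model on $n\le3BN$ spins, with degree at most $(8d+1)B$ and width at most $\beta+O(\kappa/B)$. The width is below $w$ for large $B$.

Call block $i$ *good* if $|\mu_i-s_i|\le B^{-1/4}$, and *bad* otherwise. The function $\beta x^2/2+h((1+x)/2)$ attains its maximum only at $\pm m_*$, where its second derivative is negative. Stirling's formula therefore gives $\nu(\text{bad})\le e^{-c_1\sqrt B}$ for some $c_1>0$ and all large $B$.

The next lemma says that a little side information turns $P$ into a noisy copy of an affine space.

**Lemma 11.** *There is a random variable $\omega$, defined jointly with $\sigma\sim P$, that lists some* marked *checks, some* exposed *blocks, and the sums of the exposed blocks. It has the following properties.*

*(a) The expected number of exposed blocks is $O(N/\kappa)$, and $H(\omega)=O(N\log B/\kappa)$.*

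*(b) An auxiliary block is exposed exactly when its check is marked. Given $\omega$, the vector $z$ is uniform among the solutions of the unmarked checks that agree with the exposed signs. This affine space has dimension at most $4\rho N$. The auxiliary signs of each unmarked check are determined by $E_c(s)=0$.*

*(c) Given $\omega$ and $z$, the blocks are independent. An exposed block is uniform given its sum. Every other block has law $\nu$ conditioned on being good and on its sign.*

*Proof.* If the nine blocks of $c$ are good, then $\kappa|E_c(\mu)-E_c(s)|\le C_1/\kappa$ for a constant $C_1$. Let $\chi_c$ indicate that they are all good and $E_c(s)=0$. Given $\sigma$, leave each check unmarked independently with probability $\chi_c\,e^{\kappa E_c(\mu)-C_1/\kappa}$. Expose the bad blocks and all nine blocks of every marked check.

In the joint weight of $\sigma$ and the marks, an unmarked check contributes the factor $\chi_ce^{-C_1/\kappa}$. A marked check contributes a function of exposed sums. Since $\nu$ is symmetric, this gives the conditional laws in (b) and (c). The difference of two points of the affine space vanishes on the bits of every marked check. It therefore satisfies all checks, which bounds the dimension.

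For (a), let $n_1$ count the bad blocks. Let $n_2$ count the checks with nine good blocks and $E_c(s)\ne0$. Since $|E_c(\mu)|=O(1)$ always,
$$\prod_ce^{-\kappa E_c(\mu)}\le\exp\big(O(N)+O(\kappa)n_1-\kappa n_2\big).$$
The normalizing constant in Eqn. (5) is at least $e^{-O(N)}$, as we see by taking all blocks good and all bits zero. Hence
$$\mathbb E_Pe^{\kappa(n_1+n_2)}\le e^{O(N)}\big(1+e^{O(\kappa)-c_1\sqrt B}\big)^{3N}=e^{O(N)}.$$
Jensen's inequality gives $\mathbb E(n_1+n_2)=O(N/\kappa)$. A check with $\chi_c=1$ is marked with probability $O(1/\kappa)$, so the expected numbers of marked checks and exposed blocks are $O(N/\kappa)$.

Finally, $\omega$ consists of $O(N)$ entries, one per check and one per block. Each is blank or takes one of at most $B+1$ values, and the average probability of being non-blank is $O(1/\kappa)$. Subadditivity and concavity of entropy give the bound on $H(\omega)$. □

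### 4.3 Number of Parents

**Theorem 12** (Interactions of both signs: linearly many parents). *Let any $w>1$ be given. There are $b$ and $c>0$, and Ising models $P$ of degree at most $b$ and width at most $w$ on arbitrarily large numbers $n$ of variables, such that every Bayesian network $Q$ with at most $cn$ parents per variable satisfies*
$$D_n(P\|Q)\ge c.$$

*Proof.* We use the model of Eqn. (5). The constants are chosen in the order $\beta$, $\rho$ (which fixes $\alpha,d,\delta$), a small $\zeta\le\min(\alpha/20,\delta/2)$, and $B$. Then $N$ is taken large. Let $Q$ have at most $K$ parents per variable, where $K+1\le\delta N/14$.

*Restricting to a prefix.* Order the spins topologically for $Q$. Let $S$ be the shortest initial segment that meets $t=\lfloor\alpha N/8\rfloor$ blocks. Write $H_\omega$ for entropy under $P(\cdot\mid\omega)$, and put
$$\Gamma(\omega)=\sum_{v\in S}H_\omega(\sigma_v\mid\sigma_{\mathrm{pa}(v)})-H_\omega(\sigma_S)\ge0.$$
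Since $S$ contains the parents of its members,
$$D(P\|Q)\ge D(P_S\|Q_S)\ge\sum_{v\in S}H(\sigma_v\mid\sigma_{\mathrm{pa}(v)})-H(\sigma_S)\ge\mathbb E\Gamma(\omega)-H(\omega).\tag{6}$$

Fix $\omega$ with at most $\zeta N$ exposed blocks. We will construct a distribution $P^0$ of $\sigma_S$ that has the same marginal as $P(\cdot\mid\omega)$ on every family $\{v\}\cup\mathrm{pa}(v)$, but much more entropy.

Let $\mathcal T$ be the set of unexposed blocks that meet $S$, so that $t/2\le|\mathcal T|\le t$. Suppose $t_1$ of them are primary, and the others belong to $t_2$ distinct checks. Let $A$ consist of the exposed primary bits, these $t_1$ bits, and the bits of these $t_2$ checks. Then
$$|A|\le\zeta N+t_1+7t_2\le\alpha N.$$

*Few checks are locally visible.* Call a set of unmarked checks *visible* if its sum is supported in $A$ and has weight at most $\delta N$. Let $\mathcal F$ be the union of all visible sets. It contains the $t_2$ checks above. We claim that $|\mathcal F|\le|A|/2$.

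Add the visible sets one at a time, and suppose the current union has at most $|A|/2$ members. By property 4, the next union has $f\le\alpha N$ members. Every bit outside $A$ that it covers is covered at least twice. Property 3 gives $5.5f\le|A|+3.5f$, so $f\le|A|/2$. The claim follows by induction.

*The comparison distribution.* Under $P^0$, draw $z$ uniformly among the solutions of $\mathcal F$ that agree with the exposed signs. Then generate the blocks that meet $S$ from $z$ as in Lemma 11.

Given $z$, the law of a family in $S$ depends only on $z_{A'}$, for a set $A'\subseteq A$ consisting of the exposed primary bits and at most $7(K+1)$ others. Thus $|A'|\le\delta N$. Under either distribution, $z_{A'}$ is uniform on an affine space. That space is cut out by the exposed values and by those sums of imposed checks that are supported in $A'$. By the definition of $\mathcal F$, these sums are the same in both cases. The family marginals therefore agree, and
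$$\Gamma(\omega)\ge H^0(\sigma_S)-H_\omega(\sigma_S).$$
By the symmetry of $\nu$, the entropy of $\sigma_S$ given $z$ is the same under both distributions. Writing $I^0$ for mutual information under $P^0$, Lemma 11(b) now gives
$$\Gamma(\omega)\ge I^0(\sigma_S;z)-4\rho N\log2.\tag{7}$$

*The signs have high entropy under $P^0$.* First let $z$ be uniform on all solutions of $\mathcal F$, ignoring the exposed signs. We bound the probability of any one value of $s_{\mathcal T}$.

Suppose $t_2<t/40$. Since $t_1+2t_2\ge t/2$, we have $t_1-7t_2\ge t/4$. The $t_1$ primary bits take any given value with probability at most $2^{|\mathcal F|-t_1}\le2^{\zeta N/2-t/8}$.

Suppose instead $t_2\ge t/40$. By property 3, any $f\ge1$ checks of $\mathcal F$ cover more than $2(5.5f)-7f=4f$ bits exactly once. So one of them has at least five bits that lie in none of the others. Removing such checks repeatedly and reversing the order, we can list $\mathcal F$ so that each check has at least five bits that lie in no earlier check. A uniform solution is generated by drawing the new bits of each check uniformly, subject to its parity.

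Whatever the earlier bits are, the sum over the current check equals 2 with probability at least $1/64$, and likewise 4. These two outcomes differ in both auxiliary bits. Any given value of $s_{\mathcal T}$ therefore has probability at most $(63/64)^{t_2}\le e^{-t/2560}$.

Imposing the exposed signs multiplies probabilities by at most $2^{\zeta N}$. For small $\zeta$, both cases give $H^0(s_{\mathcal T})\ge t/3000$.

*The spins reveal part of this entropy.* Pick one spin of $S$ in each block of $\mathcal T$. Given $z$, these spins are the signs $s_{\mathcal T}$ flipped independently with a common probability $p\le\frac12-\frac{m_*}4$.

We use the following inequality of Wyner and Ziv (1973). If $r$ bits have joint entropy at least $r\,h(x)$, with $x\le1/2$, then after such flips their entropy is at least $r\,h(p+x(1-2p))$. Taking $h(x)=1/3000$ gives
$$I^0(\sigma_S;z)\ge|\mathcal T|\,\big[h(p+x(1-2p))-h(p)\big]\ge c_0t,$$
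where $c_0>0$ depends only on $\beta$.

*Choosing the constants.* Since $\alpha=a/\log^2(e/\rho)$, we can choose $\rho$ with $4\rho\le c_0\alpha/20$. Eqn. (7) then gives $\Gamma(\omega)\ge c_0\alpha N/20$. By Lemma 11(a), for large $B$ at most $\zeta N$ blocks are exposed with probability at least $1/2$, and $H(\omega)\le c_0\alpha N/80$. Eqn. (6) gives $D(P\|Q)\ge c_0\alpha N/80$. As $n\le3BN$, the theorem follows. □

These models are positive, pairwise and of bounded degree. The algorithm of Abbeel et al. (2005) therefore learns them in polynomial time. No learner that outputs a Bayesian network with tables of subexponential size can do so, however many samples it receives.

## 5 Related Work

### 5.1 Markov Networks

Jerrum and Sinclair (1993) approximate the partition function of ferromagnetic Ising models whose fields all have the same sign. With fields of both signs, the problem is as hard as approximately counting independent sets in bipartite graphs (#BIS; Goldberg & Jerrum, 2007). For attractive models the Bethe approximation is a lower bound on $Z$ (Ruozzi, 2012), and in the pairwise case it can be approximated by discretization and graph cuts (Weller & Jebara, 2014). It is asymptotically exact for ferromagnets with a uniform field on locally tree-like graphs (Dembo & Montanari, 2010), but short cycles can make its error linear in $n$. We know of no earlier algorithm with the guarantee of Corollary 4.

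Several ingredients of Section 3 are borrowed. For the serial schedule, Lemma 2 is a discretized form of the sequential perturb-and-maximize formula of Hazan and Jaakkola (2012). Gozlan, Roberto, Samson and Tetali (2021) combine sequential couplings with lattice operations to prove the four functions theorem. Csóka (2010) approximates maximum flow and minimum cut locally, which is a zero-temperature analogue of Theorem 3. Cetin, Chen and Goldberg (2025) use gradient steps on policies to avoid dependence on the horizon in online packing. Lemma 1 is the pinning argument of Montanari (2008) and of Raghavendra and Tan (2012).

### 5.2 Bayesian Networks

Converting a Markov network exactly, as an I-map, requires triangulating it (Koller & Friedman, 2009). On an expander this creates parent sets of linear size.

The work closest to Proposition 6 concerns entropy formulas based on a random ordering. Austin and Podder (2018) show that local conditional entropies bound the entropy of a Gibbs measure on locally tree-like graphs, with equality under strong spatial mixing. Alpeev (2017) proves such a formula over sofic groups under uniqueness hypotheses. Analogues of Lemma 5 are known for monotone fields with a unique Gibbs measure (Rebeschini & van Handel, 2015) and for symmetric broadcasting on trees (Yu & Polyanskiy, 2022). Our results need no uniqueness, symmetry or tree structure, and the bounds are uniform over finite graphs.

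On the negative side, Ghio, Dandi, Krzakala and Zdeborová (2024) use methods of statistical physics to predict that autoregressive sampling fails for some spin glasses. Risteski and Vuong (2026) show, under cryptographic assumptions, that learning to sample Ising models is hard just beyond the spectral threshold. Theorem 12 concerns a narrower class of samplers, but it needs no assumption and allows the order and tables to be chosen with unlimited computation. Its proof uses the local consistency of expanding parity systems, familiar from proof complexity (e.g., Schoenebeck, 2008). Encoding bits by phases follows Sly (2010), and Curie–Weiss blocks are used in this way by Galanis, Kalavasis and Kandiros (2024).

## 6 Discussion

In normalized KL-divergence, every positive attractive factor graph of bounded connectivity is close to a Bayesian network with boundedly many parents, and that network can be found in linear time. For Ising models with interactions of both signs, the worst-case number of parents jumps from constant to linear at width one.

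Several questions remain. Our bound on the number of parents is exponential in a power of $1/\epsilon$, and we do not know whether a polynomial suffices. Theorem 12 bounds $D(P\|Q)$, and hence the symmetrized divergence, but it does not bound $D(Q\|P)$ alone. Finally, our guarantees are per variable. Corollary 4 does not give a multiplicative approximation of $Z$, and so does not settle the complexity of #BIS.
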